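# Approximate Deformation Control of Plates in Time of Order |Ω|/N with Almost Every Layout of N Point Actuators, and Exact Control under a Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $N$ point actuators can move an undamped plate, occupying a smooth bounded planar domain $\Omega$, between two static shapes. For almost every layout, any time greater than $3|\Omega|/(2N)$ for a hinged plate, or $5|\Omega|/(2N)$ for a clamped plate, suffices to reduce the residual energy to $\varepsilon$ with forces polynomial in $1/\varepsilon$. No assumption is made on the spectrum or on the shape of the domain. Under a weak gap condition on the frequencies, the transition can be made exact in the same time. Exact transitions between all equilibria require time at least $|\Omega|/(2N)$ whenever no eigenfunction vanishes at all the actuators. Almost every layout attains this bound on hinged rectangles whose squared aspect ratio is irrational and not Liouville. The proofs rest on a quantitative form of the fact that the Helmholtz equation has no solutions with poles.

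## I. Introduction

Deformable mirrors are shaped by arrays of actuators, each acting on a very small spot. Badkoubeh, Zheng and Zhu [1] took a beam with point forces as a simplified model of such a device. They designed a flatness-based transition between its static shapes without truncating the dynamics, with large mirrors as the intended application. This paper considers the two-dimensional problem and asks how much speed is gained by adding point actuators.

Flatness-based planning for higher-dimensional structures is developed in [2], [3], and parametrizations with distributed delays in [4]. A plate differs from a beam in that its frequencies have positive density. Haraux and Jaffard [5] showed that, for a simple spectrum, the critical time for controlling finite sums of modes from one point is $|\Omega|/2$. With $N$ inputs one is led to vector-valued exponentials [6]. For abstract families of this kind, the critical time in Ingham-type inequalities can be anywhere between the scalar time and $1/N$ of it [7]. Counting frequencies therefore does not show that more actuators help.

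The answer depends on the vectors $(\varphi_k(x_1),\dots,\varphi_k(x_N))$ of values of the eigenfunctions. There are infinitely many of these vectors, and only $2N$ real parameters to choose. To our knowledge, no upper bound tending to zero with $N$ has been published for point actuators on general domains.

We obtain such a bound as follows. In each frequency window, a dimension count gives a convolution relation between the motions of the $N$ points. For almost every layout, the relation persists when one point is slightly displaced. A vibration that is silent at the actuators then satisfies a convolution equation in time at every nearby point $x$, with a kernel depending on $x$. The main step uses the plate equation to remove this dependence on $x$.

Constructing a relation by counting and then differentiating it is a pattern borrowed from transcendence theory [8]. Our summation over scales follows Beurling's gap theorem [9]; see also [10].

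Section II presents the model and the results. Section III constructs the relations, and Section IV removes their dependence on position. Section V treats motion planning and Section VI the rectangle. Section VII concludes, and three technical proofs are given in the appendices.

## II. Model of the In-domain Actuated Plate

### A. Control objective and main results

Let $\Omega\subset\mathbb R^2$ be bounded, connected and smooth. In the hinged case, rectangles are also allowed. For a layout $X=(x_1,\dots,x_N)\in\Omega^N$, consider
$$w_{tt}+\Delta^2w=\sum_{j=1}^N\alpha_j(t)\,\delta(x-x_j).\tag{1}$$
The plate is either *hinged* ($w=\Delta w=0$ on $\partial\Omega$), in which case we set $q=1$, or *clamped* ($w=\partial_\nu w=0$), in which case we set $q=2$. Put
$$T_N=\frac{|\Omega|}{2N}.$$

Let $\varphi_k$ be a real orthonormal basis of modes with frequencies $\omega_k>0$, so that $(-\Delta)^q\varphi_k=\omega_k^q\varphi_k$. Let $\mathcal S=\{\pm\omega_k\}$, and let $E_\omega$ be the eigenspace of frequency $|\omega|$. Write $\varphi(X)=(\varphi(x_j))_{j\le N}$ and $\hat f(\lambda)=\int f(t)e^{-i\lambda t}dt$.

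A layout is *strategic* if $\varphi(X)\ne0$ for every eigenfunction $\varphi$. By analyticity, almost every layout is strategic when all multiplicities are at most $N$.

**Definition 1.** A *transition of duration $T$* is a smooth $\alpha:\mathbb R\to\mathbb R^N$ equal to $\bar\alpha^0$ for $t\le0$ and to $\bar\alpha^1$ for $t\ge T$. It is applied to the plate resting in the equilibrium of $\bar\alpha^0$. Its *residual energy* $\mathcal E$ is the energy, for $t\geq T$, of the deviation from the equilibrium of $\bar\alpha^1$. We denote by $T^*(X)$ the infimum of the durations in which every pair $\bar\alpha^0,\bar\alpha^1$ can be joined with $\mathcal E=0$.

Solving (1) mode by mode gives
$$\mathcal E=\frac12\sum_k\omega_k^{-2}\,\big|\varphi_k(X)\cdot\widehat{\alpha'}(\omega_k)\big|^2.\tag{2}$$

**Theorem 1.** For almost every $X\in\Omega^N$ and every $T>(2q+1)T_N$, the following hold.

1. A free vibration of finite energy that vanishes at $x_1,\dots,x_N$ during a time $T$ vanishes there for all times. If $X$ is strategic, (1) is approximately controllable in the energy space in time $T$.
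2. There is $C$ such that, for all $\bar\alpha^0,\bar\alpha^1$ and $\varepsilon\in(0,1)$, some transition of duration $T$ satisfies
$$\mathcal E\le\varepsilon|\bar\alpha^1-\bar\alpha^0|^2,\qquad \max_t|\alpha(t)-\bar\alpha^0|\le C\varepsilon^{-C}|\bar\alpha^1-\bar\alpha^0|.$$

For exact transitions we use the following condition, which allows multiple eigenvalues.

**(G)** For some $\theta\in(0,\frac12)$, the frequencies $\omega\in\mathcal S$ with $\operatorname{dist}(\omega,\mathcal S\setminus\{\omega\})<e^{-|\omega|^\theta}$ satisfy $\sum1/|\omega|<\infty$.

**Theorem 2.** The minimal time satisfies the following bounds.

1. Every strategic layout satisfies $T^*(X)\ge T_N$.
2. Under (G), almost every layout satisfies $T^*(X)\le(2q+1)T_N$. More precisely, for every $T>(2q+1)T_N$ there is $\mathbf k\in C_c^\infty((0,T);\mathbb R^{N\times N})$ with
$$\int\mathbf k=\mathrm{Id},\qquad \varphi_k(X)^{\mathsf T}\,\hat{\mathbf k}(\omega_k)=0\quad\text{for all }k.\tag{3}$$

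**Theorem 3.** Let the plate be a hinged rectangle whose squared aspect ratio is irrational and not a Liouville number. For almost every layout, $T^*(X)=T_N$, and the conclusions of Theorem 1 hold for every $T>T_N$.

**Remark 1.** The kernel (3) gives a feedforward law without truncation. Choose any smooth reference $\alpha^{\rm ref}$ that is constant for $t\le0$, and apply $\alpha=\mathbf k*\alpha^{\rm ref}$. The state at time $t$ then depends only on the reference on $[t-T,t]$. In particular, the plate is at rest whenever the reference has been constant for a time $T$.

**Remark 2.** Condition (G) holds for the rectangles of Theorem 3. We do not verify it for any smooth domain, and Theorem 1 does not use it. The factor $2q+1$ is not claimed to be optimal.

### B. Known estimates

*Weyl's law* [11]:
$$\#\{k:\omega_k\le\lambda\}=\frac{|\Omega|}{4\pi}\lambda+O(\lambda^{1/2}\log\lambda).\tag{4}$$

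*Spectral inequality* ([12] and [13, Theorem 1.3]; for rectangles, by reflection). For every nonempty open $O\subset\Omega$ and every combination $\varphi$ of modes with $\omega_k\le\Lambda$,
$$\|\varphi\|:=\|\varphi\|_{L^2(\Omega)}\le Ce^{C\sqrt\Lambda}\|\varphi\|_{L^2(O)}.\tag{5}$$

Such a $\varphi$ extends holomorphically to a fixed complex neighborhood of any compact subset of $\Omega$, where $|\varphi|\le Ce^{C\sqrt\Lambda}\|\varphi\|$. This follows from interior analyticity, because $\varphi_k(x)e^{\kappa s}$ with $\kappa^4=-\omega_k^2$ is annihilated by the fixed elliptic operator $\Delta^2+\partial_s^4$. Together with (5), Hadamard's three-circles theorem gives, for fixed $x_0\in\Omega$ and $n>0$ and large $\Lambda$,
$$\|\varphi\|\le e^{C\sqrt\Lambda\log\Lambda}\sup\{|\varphi(x)|:x\in\mathbb C^2,\ |x-x_0|\le\Lambda^{-n}\}.\tag{6}$$

*Cartan's estimate* [14, Lecture 11]. Let $g$ be holomorphic with $|g|\le e^A|g(0)|$ on $|z|\le2e\rho$, and let $0<\eta\le\frac12$. Then $|g|\ge\eta^{CA}|g(0)|$ on $|z|\le\rho$, outside discs of total radius $\eta\rho$.

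Applying this on lines through a maximum point gives a version in several variables. Let $\mathcal B$ be a real ball, and suppose $|g|\le1$ on the concentric complex ball twenty times larger. If $\sup_{\mathcal B}|g|\ge e^{-A}$ with $A\ge1$, then
$$|\{X\in\mathcal B:|g(X)|<e^{-sA}\}|\le Ce^{-cs}\qquad(s\geq1).\tag{7}$$

*Time and band limiting* [15]. Fix $a>0$. For an interval $J$ of length $L\to\infty$, there is a subspace $\mathcal P_a\subset L^2(0,a)$ of dimension $(1+o(1))aL/2\pi$ whose elements have at least half of their spectral energy in $J$. In particular,
$$\max_J|\hat g|\ge L^{-1/2}\|g\|_{L^2}\qquad(g\in\mathcal P_a).\tag{8}$$

## III. Relating the Motions of the Actuated Points

### A. Signals and frequency windows

A *signal* is a function
$$y(t)=u_0+\sum_{\omega\in\mathcal S}u_\omega(X)e^{i\omega t},\qquad u_0\in\mathbb C^N,\quad u_\omega\in E_\omega,$$
given together with its coefficients. We require
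$$\|u\|_*=|u_0|+\sum_{\omega\in\mathcal S}(1+|\omega|)\|u_\omega\|<\infty.$$
Since $H^2(\Omega)\subset C(\bar\Omega)$, we have $|y|\le C\|u\|_*$.

Fix a rational $\beta\in(\frac12,1)$. A *window* is an interval $J=[\Lambda,\Lambda+L]$, where $\Lambda,L$ are integers with $\Lambda^\beta\le L\le\Lambda$. A quantity is *negligible* if it is $O(e^{-cL})$ for some $c>0$, uniformly in the window and the signal. The sign $\lesssim$ hides a factor $e^{C\sqrt\Lambda\log\Lambda}=e^{o(L)}$, which does not affect negligibility.

**Definition 2.** A layout has property $\mathcal A(T)$ if the following holds for each $\beta$ and all sufficiently large windows. Whenever
$$\|u\|_*\le1,\qquad |y|\le e^{-L}\ \text{ on }[-T,0],\tag{9}$$
there is a scalar $f\in L^1(0,T)$ such that $\|f\|_{L^1}\le1$, $\max_J|\hat f|\ge\Lambda^{-C}$, and $f*y$ is negligible on $\mathbb R$.

**Proposition 4.** Almost every layout has property $\mathcal A(T)$ for all $T>(2q+1)T_N$.

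The proof ends in Section IV. We begin by localizing in frequency. Fix a small rational $\delta\in(0,\frac14)$ and put $J^+=[\Lambda-\delta L,\Lambda+L+\delta L]$. There is a filter $h$ supported in $[0,\delta]$, with $\|h\|_{L^1}\le CL$, such that
$$|\hat h|\le2\text{ on }\mathbb R,\qquad|\hat h|\ge\tfrac12\text{ on }J,\qquad\hat h\text{ is negligible off }J^+.$$
To construct it, convolve the indicator of $[\Lambda-\delta L/2,\Lambda+L+\delta L/2]$ with a Gaussian density of variance $L$. Truncate the inverse transform to $|t|\le\delta/2$ and translate it.

Set
$$U(x,t)=\sum_{\omega\in\mathcal S\cap J^+}U_\omega(x)e^{i\omega t},\qquad U_\omega=\hat h(\omega)u_\omega .$$
Under (9), $\sum\|U_\omega\|\le2$ and $h*y-U(X,\cdot)$ is negligible on $\mathbb R$. Hence
$$U(X,t)\text{ is negligible for }t\in[-T+\delta,0].\tag{10}$$
To establish $\mathcal A(T)$, it is enough to find, for some fixed $a\le T-\delta$, a unit vector $g\in\mathcal P_a$ such that
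$$|\hat g(\omega)|\,\|U_\omega\|\text{ is negligible for all }\omega\in\mathcal S\cap J^+.\tag{11}$$
Indeed, by (8), $f=g*h/(CL)$ then has the required properties.

### B. Relations that persist under displacement

**Lemma 5.** Let $a>(1+2\delta)T_N$ and $R=\Lambda^{-6N-11}$. For almost every $X$ and all sufficiently large windows, there is a holomorphic map
$$X'\mapsto(g_j(\cdot\,;X'))_{j\le N}\in\mathcal P_a^N$$
on the complex ball $|X'-X|<R$. Its norm is $1$ at $X$ and at most $2$ everywhere, and
$$\Big|\sum_j\hat g_j(\omega_k;X')\varphi_k(x_j')\Big|\le e^{-\Lambda}\qquad(\omega_k\in J^+).\tag{12}$$

*Proof.* We may restrict $X$ to a small ball in $\Omega^N$. Replace each $\varphi_k(x_j')$ by its Taylor polynomial of degree $\Lambda^2$ at the center. The error on a complex neighborhood of the ball is $O(e^{-2\Lambda})$. It therefore suffices to make the modified sums in (12) vanish.

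This is a linear system on $\mathcal P_a^N$, with coefficients polynomial in $X'$. By (4), it has $(1+2\delta+o(1))NT_NL/2\pi$ equations, which is fewer than the number of unknowns. Select a maximal set of $d$ equations independent over the rational functions of $X'$. Let $\mathbf p(X')$ be the vector of their $d\times d$ minors in an orthonormal basis. It is a nonzero vector polynomial of degree at most $D=C\Lambda^3$. Where $\mathbf p\ne0$, the selected equations imply the others.

For a vector polynomial $P$ of degree at most $D$ in one real variable,
$$|\{t:|P'(t)|>A|P(t)|\}|\le CD^2/A,\tag{13}$$
with $C$ independent of the dimension. For scalar $P$, this follows from $|P'/P|\le D/\operatorname{dist}(t,P^{-1}(0))$. In general, let $\xi$ be a standard complex Gaussian vector. At each $t$ in the set, $|\xi\cdot P'|>\frac A4|\xi\cdot P|$ with probability at least $\frac12$. Fubini's theorem gives (13).

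Take $A=\Lambda^{6N+10}$, and apply (13) to every partial derivative of $\mathbf p$ in every coordinate direction. Outside a set of measure at most $\Lambda^{-3}$, we obtain
$$|\partial^\nu\mathbf p(X)|\le A^{|\nu|}|\mathbf p(X)|\qquad\text{for all multi-indices }\nu .$$
There are at most $\Lambda$ windows for each $\Lambda$. By Borel–Cantelli, almost every $X$ satisfies these bounds for all large windows. Then $\mathbf p(X)\neq0$, and Taylor's formula gives $|\mathbf p(X')-\mathbf p(X)|\le\frac12|\mathbf p(X)|$ for $|X'-X|<R$.

This inequality is invariant under unitary changes of basis. Choose a basis whose first $d$ vectors span the orthogonal complement of the kernel at $X$. Only the leading minor is then nonzero at $X$. Set coordinate $d+1$ equal to $1$ and all later coordinates equal to $0$, and solve for the first $d$ by Cramer's rule. The solution is holomorphic, has norm $1$ at $X$, and has norm at most $\sqrt2$. ∎

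## IV. Removing the Dependence on Position

### A. Approximate solutions have no poles

In this subsection $r>0$ is smaller than an absolute constant, and $\ell=\log(1/r)$.

**Claim 6.** Let $f$ be holomorphic in the unit disc, with $|f|\le1$ and $|f(0)|\ge e^{-M}$. Then:

1. $f$ has at most $2M/\ell$ zeros in $|z|\le\sqrt r$;
2. $|f|\ge e^{-4M/3}$ on some circle $|z|=t$ with $t\in[r/2,r]$;
3. $|f(z)|\ge e^{-9M}$ if $|z|\le10r$ and $z$ is at distance at least $r^3$ from the zeros.

The proof is in Appendix A.

**Lemma 7.** Let $\ell\le M\le r^{-1/4}$ and $|\mu|\ge r$, and put $P=(\partial_z\partial_\zeta)^q-\mu$. Let $F,G,S$ be holomorphic in the unit bidisc, with
$$|F|\le1,\qquad|F(0)|\ge e^{-M},\qquad\big|F^{2q+1}\big(P(G/F)-S\big)\big|\le\varepsilon .$$
Then there is $H$, holomorphic in the bidisc of radius $2r$, such that $|G-FH|\le e^{CM}\varepsilon$ on the closed bidisc of radius $r$. The constant $C$ is absolute.

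The proof is in Appendix B. The lemma quantifies the classical fact that singular solutions of the Helmholtz equation carry logarithms. It fails for $\mu=0$.

### B. Freezing the kernel

**Proposition 8.** Fix $x_0\in\Omega$, $n>0$, $a>0$ and $b>2qa$, and let $R=\Lambda^{-n}$. Let $g(\cdot\,;x)\in L^1(0,a)$ depend holomorphically on $x$ in the complex ball $|x-x_0|<R$, with norm at most $\frac12$. Suppose that
$$v(x,t)=\big(g(\cdot\,;x)*U(x,\cdot)\big)(t)$$
is negligible for $x$ in this ball and $t$ in an interval of length $b$. Then $|\hat g(\omega;x_0)|\,\|U_\omega\|$ is negligible for all $\omega\in\mathcal S\cap J^+$.

*Proof.* Translate the time interval to $[0,b]$. Use coordinates $\xi=(z,\zeta)$ in the unit bidisc, given by
$$x=x_0+\tfrac R4\big(z+\zeta,\,-i(z-\zeta)\big).$$
Then $P(-i\partial_t)U=0$, where
$$P(\lambda)=(\partial_z\partial_\zeta)^q-(-R^2\lambda/16)^q .$$
Every derivative of $U$ or $v$ of fixed order is $\lesssim1$. By Cauchy's estimates in $\xi$ and interpolation in $t$, these derivatives of $v$ are negligible on $[0,b]$.

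Write $F(\lambda,\xi)=\hat g(\lambda;x)$, $F_0(\lambda)=F(\lambda,0)$ and $\tau=\operatorname{Im}\lambda$. Choose $\delta_1>0$ and $t_*$ with
$$2qa+\delta_1<t_*<b .$$

*Step 1: separating past and future.* Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ on $[-B,B]$, where $B=b+6a+1$. Then $P(-i\partial_t)(\chi U)=s_-+s_+$, with $s_\pm$ supported in $\pm t\ge B$. Using a fixed smooth cutoff, write
$$g*(\chi U)=v_-+v_+,$$
with $v_-$ supported in $t\le\delta_1$ and $v_+$ in $t\ge0$. For $t\le b$, the function $v_+$ and its derivatives are negligible.

Consider $\mathcal L=F^{2q+1}P(\lambda)F^{-1}$. It is a differential operator in $\xi$. Each coefficient is a sum of terms consisting of a polynomial in $\lambda$ times $2q$ factors taken from $F$ and its $\xi$-derivatives. In the time domain, $\mathcal L$ is therefore causal, with memory at most $2qa$. Moreover,
$$\mathcal L(v_-+v_+)=g^{*(2q+1)}*(s_-+s_+).$$
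For $t\le b$, the difference $\mathcal Lv_--g^{*(2q+1)}*s_-$ equals $-\mathcal Lv_+$, which is negligible. For $t>b$, both terms of this difference vanish, since $b>2qa+\delta_1$.

Put $G=\hat v_-$, $V=\hat v_+$, $S=\hat s_-$ and $Z=\widehat{\chi U}$. Then $G+V=FZ$, and for some $c_1>0$,
$$\big|F^{2q+1}\big(P(\lambda)(G/F)-S\big)\big|\le Ce^{-c_1L+C|\tau|},\tag{14}$$
$$|G|\lesssim e^{\delta_1\tau}\quad(\tau\ge0),\qquad|V|\lesssim e^{-b|\tau|}+e^{-c_1L}\quad(\tau\le0).\tag{15}$$

*Step 2: dividing by $F$.* Fix $\omega\in\mathcal S\cap J^+$, and let
$$\mathcal R=\{|\operatorname{Re}\lambda-\omega|\le L/4,\ |\tau|\le\eta L\},\qquad M=\kappa L .$$
We choose first $\kappa>0$ small, and then $\eta>0$ much smaller. The constants $C$ in the exponents below depend on neither. Take $r=\Lambda^{-4n-5}$. For large windows, the conditions of Lemma 7 on $M$ and $\mu$ hold near $\mathcal R$. Put
$$m(\lambda)=e^{-a\tau_+}|F_0(\lambda)|,$$
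and note that $e^{-a\tau_+}|F|\le\frac12$.

Fix $\xi$ in the bidisc of radius $r/4$. Let $\lambda_0\in\mathcal R$ satisfy $m(\lambda_0)\ge2e^{-M}$. Apply part 2 of Claim 6 first in $\zeta$ at $z=0$, and then in $z$ for each $\zeta$ on the resulting circle. The iterated Cauchy formula gives a measure $\nu$ of total variation at most $4$, carried by the closed bidisc of radius $r$. It reproduces the value of holomorphic functions at $\xi$, and on its support
$$e^{-a\tau_+}|F(\lambda_0,\cdot)|\ge m(\lambda_0)^{16/9}.$$

The function $e^{-a\tau_+}F$ is uniformly Lipschitz in $\lambda$. On the disc $|\lambda-\lambda_0|\le e^{-3M}$, the same bound therefore holds up to a factor $2$, and $m(\lambda)\ge e^{-M}$. Thus
$$Q_{\lambda_0}(\lambda)=\int\frac{G(\lambda,\cdot)}{F(\lambda,\cdot)}\,d\nu$$
is holomorphic on this disc, and $Z(\lambda,\xi)-Q_{\lambda_0}(\lambda)=\int (V/F)\,d\nu$.

For each such $\lambda$, apply Lemma 7 to $e^{-a\tau_+}F$ and $e^{-a\tau_+}G$, using (14). It gives a function $H_\lambda$, independent of $\lambda_0$, with
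$$|Q_{\lambda_0}(\lambda)-H_\lambda(\xi)|\le e^{CM+C\eta L-c_1L}.$$
The functions $Q_{\lambda_0}$ therefore agree on overlaps to this accuracy. Glue them with a partition of unity of bounded overlap, whose gradients are $O(e^{3M})$. We obtain a smooth function $Q$ near $\{\lambda\in\mathcal R:m\ge2e^{-M}\}$. For small $\kappa$ and $\eta$, it satisfies $|\bar\partial Q|\le e^{-c_1L/2}$. By (15),
$$\begin{aligned}|F_0^3Q|&\lesssim m^{11/9}e^{(2a+\delta_1)\tau}&&(\tau\ge0),\\ |F_0^3(Z-Q)|&\lesssim m^{11/9}\big(e^{-b|\tau|}+e^{-c_1L}\big)&&(\tau\le0).\end{aligned}\tag{16}$$

*Step 3: shifting contours.* Let $\Theta$ be a fixed smooth function of $e^{M/2}|F_0|$, equal to $0$ where this quantity is at most $1$ and to $1$ where it is at least $2$. Then $Q$ is defined on the support of $\Theta$ in $\mathcal R$, and
$$m^{11/9}|\bar\partial\Theta|\le Ce^{-M/9+C\eta L}.$$
Put $\Gamma(\lambda)=\exp\big(i\lambda t_*-(\lambda-\omega)^2/(2L)\big)$. Apply Stokes' formula to $\Theta F_0^3Q\Gamma$ on the upper half of $\mathcal R$, and to $\Theta F_0^3(Z-Q)\Gamma$ on the lower half. By (16), the contributions are bounded as follows, up to factors $e^{o(L)}$.

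| Contribution | Bound |
|---|---|
| top side | $e^{-(t_*-2a-\delta_1)\eta L+\eta^2L/2}$ |
| bottom side | $(e^{-b\eta L}+e^{-c_1L})\,e^{t_*\eta L+\eta^2L/2}$ |
| vertical sides | $e^{-L/32+C\eta L}$ |
| area integrals | $e^{C\eta L}(e^{-M/9}+e^{-c_1L/2})$ |

All are negligible for small $\eta$. On the real axis, $|(1-\Theta)F_0^3|\le8e^{-3M/2}$, and the Gaussian tails outside $\mathcal R$ are negligible. Hence $\int_{\mathbb R}F_0^3Z\Gamma\,d\lambda$ is negligible.

The function $\chi$ equals $1$ on $[t_*-3a-1,t_*+1]$, and the Gaussian factor in $\Gamma$ corresponds to a time kernel of variance $1/L$. Up to a negligible error, the last integral is therefore
$$2\pi\sum_{\omega'\in\mathcal S\cap J^+}F_0(\omega')^3\,\Gamma(\omega')\,U_{\omega'}(\xi).$$
This sum is negligible uniformly on the bidisc of radius $r/4$. By (6), so is its $L^2(\Omega)$ norm. Orthogonality shows that $|F_0(\omega)|^3\|U_\omega\|$ is negligible. Since $\|U_\omega\|\le2$, the result follows. ∎

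*Proof of Proposition 4.* Choose rational $a,\delta$ with $a>(1+2\delta)T_N$ and $T>(2q+1)a+\delta$. In Lemma 5, pick $j$ with $\|g_j(\cdot\,;X)\|_{L^2}\ge N^{-1/2}$, and move only the point $x_j'$. By (10) and (12), $g_j(\cdot\,;X')*U(x_j',\cdot)$ is negligible on $[-T+\delta+a,0]$. This interval is longer than $2qa$. Proposition 8, applied to a fixed multiple of $g_j$, gives (11). ∎

## V. Motion Planning and Feedforward Control

### A. Accumulation over scales

For a signal $y$, let $Y(\lambda)=\int_0^\infty y(t)e^{-i\lambda t}dt$ for $\operatorname{Im}\lambda<0$.

**Lemma 9.** Assume $\mathcal A(T)$ and fix $\beta$. There are $c,C>0$ such that the following holds for all sufficiently large integers $L_0$ and all integers $I\ge1$. If $\|u\|_*\le1$ and $|y|\le\exp(-4^IL_0)$ on $[-T,0]$, then
$$|Y(\lambda)|\le Ce^{-cIL_0}$$
whenever $s\in\mathbb R$, $|s|^\beta\le L_0/2$ and $|\lambda-(s-iL_0)|\le L_0/4$.

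*Proof.* First consider one window for which (9) holds, and let $f$ be its filter. Since $f$ is supported in $[0,T]$ and $y$ is negligible on $[-T,0]$, the function $f*(y1_{t>0})$ is negligible on $\mathbb R$. Thus $\hat fY$ is negligible on the line $\operatorname{Im}\lambda=-1$.

Choose $\lambda_0\in J$ with $|\hat f(\lambda_0)|\ge\Lambda^{-C}$. We have $|\hat f(\lambda)|\le e^{T|\operatorname{Im}\lambda|}$. Cartan's estimate in the disc $|\lambda-\lambda_0|\le\eta L$ gives $|\hat f|\ge e^{-C(\eta L+\log\Lambda)}$ on a subset of that line of length at least $\eta L$. For a small fixed $\eta\le\frac14$, $Y$ is negligible on this subset.

By conjugation we may assume $s\ge0$. Use the windows $L_j=4^jL_0$, $\Lambda_j=\lfloor s\rfloor+L_j$, for $0\le j<I$. The real parts of the resulting subsets lie in the disjoint intervals $\lfloor s\rfloor+[\frac34L_j,\frac94L_j]$. On the $j$th subset, the Poisson kernel of $\{\operatorname{Im}\lambda<-1\}$ at the given $\lambda$ is at least $cL_0/L_j^2$. The subharmonic function $\log|Y|$ is bounded above in this half-plane. Each subset contributes at most $-cL_0$ to its Poisson majorant. ∎

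Fix $\gamma\in(\beta,1)$. We use Gevrey mollifiers $\psi$ with arbitrarily short support, $\hat\psi(0)=1$, and $|\hat\psi(s)|\le Ce^{-2|s|^\gamma}$ on $\mathbb R$.

### B. Transitions with small residual energy

**Proposition 10.** Property $\mathcal A(T)$ implies both conclusions of Theorem 1 for every duration greater than $T$.

*Proof.* Suppose a signal vanishes on $[-T,0]$. Letting $I\to\infty$ in Lemma 9 gives $Y=0$. Hence $u_0=0$ and $u_\omega(X)=0$ for every $\omega$. Mollification in time turns a free vibration, or its velocity, into a signal. This proves the first assertion of part 1, and approximate controllability follows by duality.

For part 2, consider $\prod_k(1-\lambda^2/\omega_k^2)$. By (4), this product has exponential type and is $O(\exp(C|\lambda|^{1/2}\log^2|\lambda|))$ on the real axis. Multiply it by $\hat\psi$, invert the transform, and translate. We obtain a Gevrey function $k_0$ with compact support in $(0,\infty)$ such that
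$$\hat k_0(0)=1,\qquad\hat k_0=0\text{ on }\mathcal S,\qquad|\hat k_0(\lambda)|\le Ce^{C|\operatorname{Im}\lambda|-c|\lambda|^\gamma}.$$
Consequently,
$$u_0=\int k_0\,y\,dt=\frac1{2\pi}\int_{\operatorname{Im}\lambda=-L_0}Y(\lambda)\hat k_0(-\lambda)\,d\lambda .$$

Assume the hypotheses of Lemma 9, with $I$ fixed and large. The part of the integral with $|\operatorname{Re}\lambda|^\beta\le L_0/2$ is $O(e^{-L_0})$ by that lemma. The remaining part is $O(e^{-L_0})$ because $\gamma>\beta$. Use homogeneity, put $\varepsilon=e^{-L_0}$, and absorb the term $C\varepsilon|u_0|$. Every signal then satisfies
$$|u_0|\le C\varepsilon^{-C}\max_{[-T,0]}|y|+C\varepsilon\sum_{\omega\in\mathcal S}(1+|\omega|)\|u_\omega\|.$$

Apply the Hahn–Banach theorem to each coordinate of $u_0$, and test on constants and on single modes. This gives a matrix measure $\boldsymbol\mu$ on $[-T,0]$ with
$$\|\boldsymbol\mu\|\le C\varepsilon^{-C},\qquad\int d\boldsymbol\mu=\mathrm{Id},\qquad|\varphi_k(X)^{\mathsf T}\hat{\boldsymbol\mu}(\pm\omega_k)|\le C\varepsilon\omega_k .$$
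Take its real part, and let $\alpha'$ be a translate of $(\psi*\boldsymbol\mu)(\bar\alpha^1-\bar\alpha^0)$. By (2), $\mathcal E\le C\varepsilon^2|\bar\alpha^1-\bar\alpha^0|^2$. Since $L_0$ is any large integer, part 2 follows. ∎

Propositions 4 and 10 prove Theorem 1.

### C. Exact transitions

Call $\varphi\in E_\omega$ *visible* if it is orthogonal to the kernel of the evaluation map $E_\omega\to\mathbb C^N$ at $X$.

**Claim 11.** For almost every $X$ and all large $\omega$, every visible $\varphi\in E_\omega$ satisfies $|\varphi(X)|\ge e^{-C\sqrt\omega\log\omega}\|\varphi\|$.

The proof is in Appendix C.

**Proposition 12.** Assume (G), $\mathcal A(T)$ and the conclusion of Claim 11. Then a kernel satisfying (3) exists for every duration greater than $T$.

*Proof.* Choose $\frac12+\theta<\beta<\gamma<1$, and let $T'>T$. Let $\mathcal S_0$ consist of $0$ and the frequencies that are not exceptional in (G). We show that finite signals with frequencies in $\mathcal S_0$ and visible coefficients satisfy
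$$\max_{\omega\in\mathcal S_0}e^{-|\omega|^\gamma}\|u_\omega\|\le C\max_{[-T',0]}|y|,\tag{17}$$
where $\|u_0\|=|u_0|$.

Otherwise there is a sequence of signals for which the left side equals $1$ and $\max_{[-T',0]}|y|\to0$. Let $\omega_*$ attain the maximum on the left. We may assume $\omega_*\ge0$. Convolve with $e^{-\omega_*^\gamma}e^{i\omega_*t}\psi(t)$, where $\operatorname{supp}\psi\subset[0,T'-T]$. By subadditivity of $s\mapsto s^\gamma$, the new signals satisfy
$$\|u_{\omega_*}\|=1,\qquad\|u_\omega\|\le Ce^{-|\omega-\omega_*|^\gamma},\qquad\max_{[-T,0]}|y|=o(e^{-\omega_*^\gamma}).$$
If $\omega_*$ stays bounded along a subsequence, a further subsequence converges in $\|\cdot\|_*$. The limit is a nonzero signal vanishing on $[-T,0]$, contrary to the first paragraph of the preceding proof.

Suppose now that $\omega_*\to\infty$, and put $L_0=\lceil2\omega_*^\beta\rceil$. We have $\|u\|_*\le C\omega_*$. For each fixed $I$, Lemma 9 eventually gives $|Y|\le C\omega_*e^{-cIL_0}$ on the disc of radius $L_0/4$ about $\omega_*-iL_0$. The function $Y$ is rational, with residue $-iu_{\omega_*}(X)$ at $\omega_*$. Let
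$$p(\lambda)=\prod_{\omega\in\mathcal S_0,\ |\omega-\omega_*|\le5L_0}\frac{\lambda-\omega}{L_0}.$$
By (4), $pY$ is holomorphic and bounded by $e^{CL_0}$ on $|\lambda-\omega_*|\le4L_0$. The three-circles theorem about $\omega_*-iL_0$, with radii $L_0/4$, $L_0$ and $3L_0$, yields
$$|p'(\omega_*)|\,|u_{\omega_*}(X)|\le e^{CL_0-c'IL_0},\tag{18}$$
with $C$ and $c'>0$ independent of $I$.

For $1\le t\le L_0$, at most $C(t+\sqrt{\omega_*}\log\omega_*)$ frequencies lie within distance $t$ of $\omega_*$. No other frequency lies closer than $e^{-\omega_*^\theta}$. Hence
$$-\log|p'(\omega_*)|\le CL_0+C\omega_*^{1/2+\theta}\log\omega_*\le C'L_0 .$$
For large $I$, (18) contradicts Claim 11. This proves (17).

The Hahn–Banach theorem now gives a real matrix measure on $[-T',0]$ with integral $\mathrm{Id}$ that satisfies (3) at all nonexceptional frequencies.

A scalar kernel of integral $1$ and arbitrarily short support removes the exceptional frequencies. To build it, convolve $\psi$ with the normalized indicators of $[0,2\pi/\omega]$ for all sufficiently large exceptional $\omega$. Their total length is small by (G). Then apply $1+\omega^{-2}\partial_t^2$ for each of the finitely many remaining ones. Convolving the measure with this kernel and translating gives $\mathbf k$. ∎

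*Proof of Theorem 2.* Part 2 follows from Propositions 4 and 12, Claim 11 and (2), on taking $\alpha'=\mathbf k\,(\bar\alpha^1-\bar\alpha^0)$.

For part 1, take exact transitions of duration $T$ from $0$ to each coordinate vector. Let $\mathbf A(\lambda)$ be the matrix whose columns are the transforms of their derivatives. Then $\det\mathbf A(0)=1$ and $|\det\mathbf A(\lambda)|\le Ce^{NT(\operatorname{Im}\lambda)_+}$.

Since $X$ is strategic, (2) shows that $\mathbf A(\omega)$ has corank at least $\dim E_\omega$ for each $\omega\in\mathcal S$. The determinant therefore vanishes there to at least that order. Jensen's formula on $|\lambda|=\rho$, together with (4), gives
$$\frac{|\Omega|}{2\pi}\rho\le\frac{NT}{\pi}\rho+o(\rho).$$
Thus $T\ge T_N$. ∎

## VI. Case Study: The Rectangular Plate

*Proof of Theorem 3.* For $\Omega=(0,A)\times(0,B)$, the modes are constant multiples of $\sin(\xi^1x^1)\sin(\xi^2x^2)$. Here $\xi=\xi_k\in\frac\pi A\mathbb Z_{>0}\times\frac\pi B\mathbb Z_{>0}$ and $\omega_k=|\xi_k|^2$. The arithmetic hypothesis makes the spectrum simple, with gaps at least $c\,\omega^{-C}$. Hence (G) holds and almost every layout is strategic. By Section V, it remains to prove $\mathcal A(T)$ for almost every $X$ and each $T>T_N$.

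Choose $\delta$ with $T>(1+\delta)T_N+2\delta$. Choose unit vectors $e_1,\dots,e_N$ in the open first quadrant such that the sectors
$$C_j=\{\xi\text{ in the quadrant}:e_j\cdot\xi>e_i\cdot\xi\text{ for all }i\ne j\}$$
contain all the $\xi_k$ and have positive angles at most $(1+\delta)\pi/(2N)$. The frequencies belonging to $C_j$ have counting function $d_j\lambda+O(\sqrt\lambda)$, where $0<2\pi d_j\le(1+\delta)T_N$.

Let $K_j$ be the number of these frequencies in $J^+$. Put $K=\sum K_j$ and $\sigma=2\pi/(|J^+|+1)$, so that $K_j\sigma\le(1+\delta)T_N+o(1)$. Consider the $K\times K$ matrix
$$\mathbf M(X)=\big(\varphi_k(x_j)e^{i\omega_kl\sigma}\big),$$
with rows indexed by $(j,l)$, $0\le l<K_j$, and columns by the $k$ with $\omega_k\in J^+$.

Expand its determinant by blocks of rows. The terms correspond to partitions of the columns into sets of sizes $K_j$. Expanding the sines as well gives exponentials $\exp(i\sum_j\eta_j\cdot x_j)$. The quantity $\sum_je_j\cdot\eta_j$ is maximized by exactly one term: the partition into the sectors $C_j$, with all signs positive. That Fourier coefficient of $\det\mathbf M$ suffers no cancellation. Its modulus is
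$$c^K\prod_j\ \prod_{k<k'}|z_k-z_{k'}|,\qquad z_k=e^{i\omega_k\sigma},$$
where the inner product runs over the columns belonging to $C_j$.

Within each sector, the points $z_k$ are $\Lambda^{-C}$-separated. The number in any arc differs from its uniform value by $O(\sqrt\Lambda)$. Koksma's inequality [16], applied to $\log\max(|z-z_k|,\Lambda^{-C})$, gives
$$\sum_{k'\ne k}\log|z_k-z_{k'}|\ge-C\sqrt\Lambda\log\Lambda .$$
Thus $\max|\det\mathbf M|\ge e^{-CL\sqrt\Lambda\log\Lambda}$ on a period cell. On any fixed complex ball, $|\det\mathbf M|\le e^{CL\sqrt\Lambda}$. By (7) with $s=C\log\Lambda$ and Borel–Cantelli, almost every $X$ satisfies
$$|\det\mathbf M(X)|\ge e^{-CL\sqrt\Lambda\log^2\Lambda}$$
for all large windows. Every singular value of $\mathbf M(X)$ is at most $CK$. For each fixed $\kappa>0$, only $o(L)$ of them can therefore be smaller than $e^{-\kappa L}$.

Write $U_{\omega_k}=U_k\varphi_k$ and $t_0=-T+2\delta$. Since $\dim\mathcal P_\delta\ge cL$, there is a unit vector $g\in\mathcal P_\delta$ for which $(\hat g(\omega_k)U_ke^{i\omega_kt_0})_k$ is orthogonal to the right singular vectors of these small singular values. The matrix $\mathbf M(X)$ maps this vector to the samples $(g*U)(x_j,t_0+l\sigma)$, which are negligible by (10). Taking $\kappa$ smaller than their decay rate proves (11). ∎

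**Remark 3.** "Almost every" cannot be replaced by "every strategic" in the upper bounds on $T^*$. In such a rectangle, place $N-1$ actuators on a symmetry axis and the last one off all nodal lines. The odd modes are reached by the last actuator alone. Jensen's formula for $\widehat{\alpha_N'}$ then gives $T^*(X)\ge|\Omega|/4$ for every $N$.

## VII. Conclusion

On every smooth hinged or clamped plate, almost every layout of $N$ point actuators changes the static shape in a time $O(|\Omega|/N)$, to any accuracy and at polynomial cost. Under (G), and with multiplicities at most $N$, the minimal time for exact transitions has the order $|\Omega|/N$ for almost every layout. On the rectangles of Theorem 3 it equals $|\Omega|/(2N)$. Whether (G) and the factor $2q+1$ can be removed on general domains remains open.

## VIII. Appendices

### A. Proof of Claim 6

Part 1 is Jensen's formula. Write $f=Bf_1$, where $B$ is the Blaschke product of the $d\le2M/\ell$ zeros $z_i$ in $|z|\le\sqrt r$. Then $|f_1|\le1$. For $|z|\le10r$, Harnack's inequality and the form of $B$ give
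$$\log|f_1(z)|\ge(1+C\sqrt r)\log|f_1(0)|,\qquad|B(z)|\ge\prod_i\frac{|z-z_i|}2 .$$
Part 3 follows.

The mean of $\log|t-|z_i||$ over $t\in[r/2,r]$ is at least $\log|z_i|-C$. Hence $\log|B|\ge\log|B(0)|-Cd$ on some circle $|z|=t$ in this range. On that circle, $\log|f|\ge-(1+C\sqrt r+C/\ell)M$, which proves part 2. ∎

### B. Proof of Lemma 7

Put $\rho=r^2$ and $W=G/F$.

*Step 1: zero-free tubes.* For $|z|\le10r$, let $\zeta_i(z)$ be the zeros of $F(z,\cdot)$ in $|\zeta|\le4r$. Their number is at most $-\log|F(z,0)|$, whose mean over $|z|\le10r$ is at most $M$. Therefore
$$\Phi(s)=\int_{|z|\le10r}\sum_i\log^+\frac\rho{\big||\zeta_i(z)|-s\big|}\,dA(z)$$
satisfies $\int_{2r}^{3r}\Phi\,ds\le CM\rho r^2$. Choose $s\in[2r,3r]$ such that $\Phi(s)\le CMr^3$ and the circle $|\zeta|=s$ is at distance at least $r^3$ from the zeros of $F(0,\cdot)$.

Fix $\zeta_0$ on this circle. By Claim 6, $|F(0,\zeta_0)|\ge e^{-9M}$, so $F(\cdot,\zeta_0)$ has at most $18M/\ell\le M$ zeros in $|z|\le\sqrt r$. Choose a circle $\mathcal C=\{|z|=t\}$, with $t\in[5r,6r]$, at distance at least $r/(4M)$ from them. On $\mathcal C$ we have $|F(z,\zeta_0)|\ge e^{-81M}$.

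By Jensen's formula,
$$\frac1{2\pi}\int_0^{2\pi}\log|F(z,\zeta_0+\rho e^{i\phi})|\,d\phi-\log|F(z,\zeta_0)|=\sum_i\log^+\frac\rho{|\zeta_i(z)-\zeta_0|}.$$
The left side is subharmonic in $z$ away from the zeros of $F(\cdot,\zeta_0)$. The right side is nonnegative, with integral over $|z|\le10r$ at most $\Phi(s)$. The mean value inequality on discs of radius $r/(4M)$ bounds this function on $\mathcal C$ by $CM^3r<\log2$.

Hence, for $z\in\mathcal C$, the function $F(z,\cdot)$ has no zero within $\rho/2$ of $\zeta_0$. Harnack's inequality gives
$$|F(z,\zeta)|\ge e^{-CM}\qquad(z\in\mathcal C,\ |\zeta-\zeta_0|\le\rho/4).$$

*Step 2: division in one variable.* For these $\zeta$, the number $d$ of zeros of $F(\cdot,\zeta)$ inside $\mathcal C$ is constant, and $d\le18M/\ell$. Put $I_k(\zeta)=\oint_{\mathcal C}z^kW\,dz$. Multiply the equation by $z^k$ and integrate by parts. The holomorphic term $S$ drops out, leaving
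$$\mu I_k=(-1)^qk(k-1)\cdots(k-q+1)\,\partial_\zeta^qI_{k-q}+O(e^{CM}\varepsilon).$$
The first term on the right is absent for $k<q$.

Use Cauchy's estimates on $d$ nested discs with radii between $\rho/4$ and $\rho/8$. Each step of the recursion costs a factor at most $r^{-C}$. For $k<d$ and $|\zeta-\zeta_0|\le\rho/8$, we obtain
$$|I_k(\zeta)|\le r^{-C(d+1)}e^{CM}\varepsilon\le e^{C'M}\varepsilon .$$

Define $H_1(z,\zeta)=\frac1{2\pi i}\oint_{\mathcal C}\frac{W(z',\zeta)}{z'-z}dz'$. For fixed $\zeta$, let $p$ be the monic polynomial with the $d$ zeros above. Since $pW$ is holomorphic inside $\mathcal C$,
$$p(z)(W-H_1)(z,\zeta)=\frac1{2\pi i}\oint_{\mathcal C}W(z',\zeta)\,\frac{p(z')-p(z)}{z'-z}\,dz' .$$
The right side is a combination of $I_0,\dots,I_{d-1}$ whose coefficients have total size at most $C^d$. The maximum principle on $|z|\le\frac12$ gives $|F/p|\le3^d$. Therefore
$$|G-FH_1|\le e^{CM}\varepsilon\qquad(|z|<5r,\ |\zeta-\zeta_0|\le\rho/8).\tag{19}$$

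*Step 3: matching the two variables.* Exchanging $z$ and $\zeta$ gives a circle $|z|=s'$, with $s'\in[2r,3r]$, and functions $H_2$ satisfying the symmetric form of (19). Take finitely many centers on each of the two circles, so that every point is within $\rho/16$ of a center. Using the nearest center defines bounded functions $h_1,h_2$ on the torus $\{|z|=s',|\zeta|=s\}$. The function $h_1$ has no negative Fourier modes in $z$, and $h_2$ has none in $\zeta$.

Fix $(z_1,\zeta_1)$ on the torus. The corresponding difference $(H_1-H_2)(\cdot,\zeta_1)$ is holomorphic for $|z-z_1|<\rho/16$, and its product with $F$ is $O(e^{CM}\varepsilon)$. Since $Mr^3\ll\rho$, some circle about $z_1$ in this disc stays at distance at least $r^3$ from the zeros of $F(\cdot,\zeta_1)$. On it, $|F|\ge e^{-81M}$. The maximum principle gives $|h_1-h_2|\le e^{CM}\varepsilon$.

Let $H$ be the orthogonal projection of $h_1$ onto the Hardy space $H^2$ of the torus, with normalized measure. Then $\|h_1-H\|_{L^2}\le\|h_1-h_2\|_{L^2}$. By (19), $G-FH$ belongs to $H^2$ and has norm at most $e^{CM}\varepsilon$. Cauchy's formula gives the pointwise bound on the bidisc of radius $r$. ∎

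### C. Proof of Claim 11

Work in a small ball of layouts. Let $d=\min(N,\dim E_\omega)$, and take orthonormal $\phi_1,\dots,\phi_d\in E_\omega$. The function $\det(\phi_i(x_j))_{i,j\le d}$ has norm $\sqrt{d!}$ in $L^2(\Omega^d)$. Applying (5) in each variable shows that its maximum on the ball is at least $e^{-C\sqrt\omega}$. Its holomorphic extension is bounded by $e^{C\sqrt\omega}$.

By (7) with $s=C\log\omega$ and Borel–Cantelli, for almost every $X$ the determinant has modulus at least $e^{-C\sqrt\omega\log\omega}$ for all large $\omega$. The evaluation map then has exactly $d$ nonzero singular values. Their product is at least this modulus, and each is at most $C\omega$. The claim follows. ∎
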